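# Sharp Causal Bounds for Unbounded Outcomes under Arbitrary Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound conditional causal means of unbounded outcomes while leaving unmeasured confounding unrestricted. Propensity-based divergence bounds were recently proposed for this purpose, but for such outcomes their intervals are infinite. We add one condition on the shape of the interventional tail. It fixes no location or scale, holds for every log-concave law, and has a version for power tails. Our main theorem bounds the confounding bias by the *observed* standard deviation times an explicit function of the propensity score. The function is optimal, and a converse shows that the tail condition characterizes bounds of this kind. We then find the sharp bound in closed form for every compatible observed law. Under log-concavity we obtain the whole identified set and all testable implications. Finally, we give $\sqrt n$ inference for outer bounds with covariates, and a finite-sample confidence limit for the sharp bound without covariates. Its excess length is optimal up to logarithms under a mild condition. For Gaussian observations the optimal rate is $n^{-2/5}$, up to logarithms.

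## 1 Introduction

Partial identification asks which values of a causal quantity, such as $\theta(a,x)=\mathbb E[Y\mid \mathrm{do}(A=a),X=x]$, are consistent with confounded data. Jung and Kang (2026) sought informative bounds that meet four requirements together:

- **(Req-1) Unbounded outcomes.** The range of $Y$ is unrestricted.
- **(Req-2) No external input on confounding.** There is no instrument, proxy or assumed confounding strength.
- **(Req-3) No structural modeling.** The structural equations are left unspecified.
- **(Req-4) Conditional effects.** The bounds hold at each covariate value.

They proved that $f$-divergences between the observational and interventional laws are bounded by functions of the propensity score $e=e_a(x)$. That inequality is correct, but it cannot deliver (Req-1). For an unbounded observed outcome, the resulting population bound is infinite (Prop. 1). Some assumption is unavoidable, and the question is whether it has to concern confounding.

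We show that it does not. Let $\mu$ and $\sigma$ be the mean and standard deviation of $Y$ given $A=a,X=x$. If the interventional law is log-concave, with unknown location and scale, then under any confounding

$$
|\theta-\mu|\le \frac{(1-e)\,|\log(1-e)|}{\sqrt{e^2-(1-e)\log^2(1-e)}}\;\sigma . \tag{1}
$$

Everything on the right is observed. The mechanism is that the data bound the interventional density from below, and tail shape limits how far a tail can extend beyond a point of high density. We make three contributions.

1. We prove (1) and its heavy-tailed versions with optimal constants, under a condition much weaker than log-concavity. We also prove a converse (Thms. 1 and 2).
2. We compute the sharp bound for every compatible observed law. For log-concave laws and their power-tailed analogues, we find the identified set of every monotone expectation (Thms. 3 and 4).
3. We construct a tuning-free confidence limit for the sharp bound, and prove a lower bound on excess length at each individual observed law (Thm. 5).

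### 1.1 Related Work

We group earlier work by what makes its bounds finite.

**A bounded range (Req-1).** Manski (1990) fills in unobserved outcomes with the extremes of their range. His mixture decomposition is our starting point. Every divergence ball of Jung and Kang (2026) contains all laws that this decomposition allows.

**Restrictions on confounding (Req-2).** Sensitivity models limit the strength of selection (Tan, 2006; Jin et al., 2022; Dorn and Guo, 2023). Bücker (2026) combines such a limit sharply with the observed response rate. His interval widens to Manski's as the limit is removed.

The closest work is Miratrix et al. (2018), who used shape constraints, including log-concavity, to tighten bounds on a mean. They require a known bound on the ratio of selection probabilities, and they note that their log-concave bounds are not sharp.

**Structural models (Req-3).** Heckman and Honoré (1990) use log-concavity within the Roy selection rule. Honoré and Hu (2020) obtain sharp sets in a semiparametric selection model.

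**A known scale.** Ma et al. (2024) give minimax rates for means under nonignorable missingness, and Ma et al. (2026) study adaptive confidence intervals. The rates for nonparametric classes in the former are expressed through a variance or Orlicz norm of the full-data law, which the data do not identify.

**Tools from reliability theory.** Our basic tail condition is decreasing mean residual life. We borrow crossing comparisons with exponential laws (Barlow and Marshall, 1964) and the total time on test transform (Klefsjö, 1982). Identity (9) adapts the classical formula for a variance in terms of mean residual life (see Hall and Wellner, 1981). Korczak (2001) bounds integrated tails in this class from values of the survival function itself. Under confounding, no part of that function need be identified.

**Our novelty.** To our knowledge, these are the first sharp finite bounds on an unbounded causal mean that rest on nonparametric shape alone.

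| Approach | Finite for unbounded $Y$ | Confounding unrestricted | Must be supplied |
|---|:-:|:-:|---|
| Worst-case and divergence bounds | ✗ | ✓ | bounded range |
| Sensitivity models | ✓ | ✗ | confounding strength |
| Miratrix et al. (2018) | ✓ | ✗ | selection strength and shape |
| Moment classes | ✓ | ✓ | unobserved scale |
| **This paper** | ✓ | ✓ | tail shape |

## 2 Problem Setup & Preliminaries

We observe covariates $X$, a treatment $A\in\{0,1\}$ and a real outcome $Y$. They come from a structural causal model (SCM) in which an unmeasured $U$ may affect all three. We fix $(a,x)$ and usually suppress it.

- **Propensity score:** $e=\Pr(A=a\mid X=x)$.
- **Observational law:** $P=P(Y\mid A=a,X=x)$, with mean $\mu$ and standard deviation $\sigma$.
- **Interventional law:** $Q=P(Y\mid \mathrm{do}(A=a),X=x)$, with mean $\theta$.

**Assumption 1.** $0<e<1$, and $P$ has a density $p$ and a finite mean.

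Put $h=ep$ and $H(B)=\int_B h$, and define

$$
M(y)=1-H((-\infty,y]),\qquad G(y)=y-\int_{-\infty}^y(1-M(v))\,dv=\int_{-\infty}^y v\,h(v)\,dv+yM(y). \tag{2}
$$

Thus $G'=M\ge1-e$ and $M'=-h$ almost everywhere. Call $Q$ *compatible* if $Q\ge H$ as measures.

**Proposition 1 (Compatibility).** The interventional laws of SCMs that reproduce the observed distribution are exactly the compatible laws. They can be chosen separately for the two treatments. If $P$ is unbounded above, compatible laws have arbitrarily large means, even when required to have the same null sets as $P$. The upper bound of Jung and Kang (2026) is then $+\infty$ for every $f$.

**Tail shape.** For a law with density $q$ and finite mean, write $S(y)=Q(Y>y)$ and $\pi(y)=\int_y^\infty S$. Its mean excess function is $m(y)=\mathbb E_Q[Y-y\mid Y>y]=\pi(y)/S(y)$. Throughout, $\gamma\in[0,1)$ and $\kappa=1/(1-\gamma)$.

**Definition 1 (Tail class).** $\mathcal T_\gamma$ consists of the laws with a density and a finite mean whose mean excess function has slope at most $\kappa-1$. Since $m'=q\pi/S^2-1$, this says

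$$
q\,\pi\le\kappa S^2\quad\text{a.e.} \tag{3}
$$

The default is $\gamma=0$: the expected excess over a threshold does not grow with the threshold. A negative bound on the slope would force $Y$ to be bounded above. Positive $\gamma$ admits power tails of index $1/\gamma$. The class $\mathcal T_0$ contains all laws with increasing hazard rate, including multimodal ones (Dümbgen et al., 2017).

**Definition 2 (Concave class).** Let $\Lambda(v)=\log v$ if $\gamma=0$, and $\Lambda(v)=-v^{-\gamma/(1+\gamma)}$ otherwise, with $\Lambda(0)=-\infty$. A function $g:\mathbb R\to[0,\infty)$ is *$\Lambda$-concave* if it is upper semicontinuous and $\Lambda(g)$ is concave. $\mathcal L_\gamma$ consists of the laws with a $\Lambda$-concave density.

So $\mathcal L_0$ is the log-concave class, and $\mathcal L_{1/\nu}$ contains Student's $t_\nu$ for $\nu>1$.

**Lemma 1.** If the law of $Y$ lies in $\mathcal L_\gamma$, then the laws of $Y$ and $-Y$ lie in $\mathcal T_\gamma$.

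**Problem Statement.** We seek the range of $\theta$ over compatible laws in these classes. We treat upper bounds. Lower bounds follow by imposing the condition on $-Y$.

## 3 Bias Bounds from the Propensity Score

Condition (3) concerns the unobserved law. Under any confounding, it passes to observed quantities and leaves $\theta$ as the only unknown.

**Lemma 2 (Transfer).** If $Q\in\mathcal T_\gamma$ is compatible, then

$$
h\,(\theta-G)\le\kappa M^2\quad\text{a.e.}, \tag{4}
$$

and $N=M^{\gamma-1}(\theta-G)$ is nonincreasing.

Let $I_s=\int_{1-e}^1v^{-s}\,dv$. Our main result follows.

**Theorem 1 (Bias Bound).** If $Q\in\mathcal T_\gamma$ is compatible, then

$$
\theta-\mu\le C_\gamma(e)\,\sigma,\qquad C_\gamma(e)=\frac{(1-e)\,I_{1+\gamma}}{\sqrt{e\,I_{2\gamma}-(1-e)\,I_{1+\gamma}^2}}<\infty. \tag{5}
$$

For every $e$, $\mu$ and $\sigma>0$, equality is attained with some $Q\in\mathcal L_\gamma$. Moreover, $C_\gamma(e)\to0$ as $e\to1$, and $eC_\gamma(e)\to\sqrt{12}\,\kappa$ as $e\to0$.

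In the extremal model the potential outcome is generalized Pareto, and treatment goes to the units with its lowest values.

**Corollary T1.1.** If $Q\in\mathcal L_\gamma$ is compatible, then $|\theta-\mu|\le C_\gamma(e)\sigma$. In particular:

- **Log-concave laws:** $C_0$ is the constant in (1).
- **Tails as heavy as $t_3$:** $C_{1/3}(e)=\sqrt3\,(1-e)^{2/3}/\{1-(1-e)^{1/3}\}$.

**Corollary T1.2 (Vector outcomes).** Let $Y\in\mathbb R^d$, let $Q$ be compatible with a log-concave density, and let $\Sigma$ be the covariance matrix of $P$. For every $d$,

$$(\theta-\mu)^\top\Sigma^{-1}(\theta-\mu)\le C_0(e)^2.$$

### 3.1 Necessity of the Tail Condition

Let $Q^y=Q(\cdot\mid Y>y)$. Define the worst standardized bias over these subpopulations by

$$
c_Q(e)=\sup\left\{\frac{\mathbb E_{Q^y}Y-\mathbb E_PY}{\mathrm{sd}_P(Y)}:\ S(y)>0,\ \ eP\le Q^y,\ \ \mathrm{sd}_P(Y)<\infty\right\}.
$$

**Theorem 2 (Characterization).** For a law $Q$ with a density and a finite mean, the following are equivalent:

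- (a) $Q\in\mathcal T_\gamma$.
- (b) $c_Q(e)\le C_\gamma(e)$ for all $e$.
- (c) $\liminf_{e\to0}e\,c_Q(e)\le\sqrt{12}\,\kappa$.

The limit inferior in (c) is positive for every such $Q$.

Thus $1/e$ is the best possible order. Take any class of such laws that is closed under conditioning on $\{Y>y\}$ and yields a bound $c(e)\sigma$ of that order. By Thm. 2 it lies inside some $\mathcal T_\gamma$, so Thm. 1 already covers it.

## 4 Sharp Causal Bounds

Theorem 1 is optimal given $(e,\mu,\sigma)$. We now use the whole observed law. Let $\theta_{\rm up}$ be the supremum of the means of compatible laws in $\mathcal T_\gamma$, and define $\theta_{\rm lo}$ by reflection. With $1/0=\infty$, put

$$
u_h(b)=G(b)+\frac{\kappa M(b)^2}{h(b)},\qquad V(b,c)=G(b)+\frac{G(c)-G(b)}{1-\{M(c)/M(b)\}^{1-\gamma}} .
$$

**Theorem 3 (Sharp Bound).** If some law in $\mathcal T_\gamma$ is compatible, then

$$
\theta_{\rm up}=\operatorname*{ess\,inf}_b\,u_h(b)=\inf_{b<c}V(b,c)<\infty . \tag{6}
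$$

No smoothness or shape is assumed for $h$. The value $u_h(b)$ is the mean obtained by keeping $h$ below $b$ and placing all remaining mass in a generalized Pareto tail of initial height $h(b)$. That law need not dominate $h$ above $b$, so sharpness requires a further construction.

### 4.1 Specialization for Concave Classes

Let $g$ be the least $\Lambda$-concave function with $g\ge h$ a.e. Set $\int g=\infty$ if there is no such majorant. Define $M_g$ and $u_g$ by using $g$ in place of $h$. Let

$$w(t)=(1+\gamma t)^{-1-1/\gamma},\qquad t\ge0,$$

be the generalized Pareto density, read as $\exp(-t)$ when $\gamma=0$.

**Theorem 4 (Identified Set).** A compatible law in $\mathcal L_\gamma$ exists if and only if $\int g\le1$. If $\int g=1$, its density is $g$. If $\int g<1$, let $b$ maximize $g/M_g^{1+\gamma}$ and put

$$
q^+(y)=\begin{cases}g(y),&y\le b,\\[2pt] g(b)\,w\big(g(b)(y-b)/M_g(b)\big),&y>b.\end{cases}
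$$

Define $q^-$ by reflection. Then:

1. The densities $q^+$ and $q^-$ give the stochastically largest and smallest compatible laws in $\mathcal L_\gamma$.
2. For every nondecreasing $\varphi$ integrable under both, the identified set of $\mathbb E_Q\varphi(Y)$ is $[\int\varphi q^-,\int\varphi q^+]$.
3. The mean of $q^+$ is $\operatorname{ess\,inf}u_g$.

The same two laws therefore give sharp bounds on the mean and on all quantiles and tail probabilities.

**Corollary T4.1.** If $P\in\mathcal L_\gamma$, the identified set of $\theta$ is $[\theta_{\rm lo},\theta_{\rm up}]$. This holds both under $\mathcal L_\gamma$ and under the weaker assumption that both tails satisfy (3). For $P=N(\mu,\sigma^2)$ and $\gamma=0$, the endpoints are

$$
\mu\pm\sigma\,\frac{1-e\Phi(b)}{b},\qquad\text{where } b\{1-e\Phi(b)\}=e\phi(b). \tag{7}
$$

Here $\phi$ and $\Phi$ are the standard normal density and distribution function.

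By Prop. 1, sharp bounds for $\theta(1,x)-\theta(0,x)$ follow by subtracting the intervals for the two treatments.

## 5 Estimation of Causal Bounds

### 5.1 Debiased Estimation with Covariates

Two of our bounds have the form $\Psi(\eta(x))$, where $\Psi$ is smooth and $\eta(x)=\mathbb E[Z\mid X=x]$ for an observed vector $Z$.

- For $\mu+C_\gamma(e)\sigma$, take $Z=\mathbf 1(A=a)\,(1,Y,Y^2)$.
- For $V(b(x),c(x))$, let $\tilde Y=Y$ if $A=a$ and $\tilde Y=\infty$ otherwise. Let $Z$ collect $\min(\tilde Y,t)$ and $\mathbf 1(\tilde Y>t)$ for $t=b(X),c(X)$. Their conditional means are $G(t)$ and $M(t)$.

By (6), every choice of $b(x)<c(x)$ gives a valid bound, and suitable choices approach the sharp one. These functions can therefore be learned by any method on a separate sample. The standard debiasing argument (Chernozhukov et al., 2018) then applies.

**Proposition 2 (Debiased estimation).** Let $\hat\eta$ be cross-fitted on i.i.d. data with a fixed number of folds. Suppose $\eta$ and $\hat\eta$ take values in a compact convex set near which $\Psi$ is twice continuously differentiable. Suppose also that $\mathbb E[\|Z\|^2\mid X]$ is bounded. Then

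$$\hat\Gamma=\Psi(\hat\eta(X))+\nabla\Psi(\hat\eta(X))^\top(Z-\hat\eta(X))$$

has conditional bias $O(\|\hat\eta(x)-\eta(x)\|^2)$ for $\Psi(\eta(x))$. If $\|\hat\eta-\eta\|_{L^2}=o_p(n^{-1/4})$, its sample average is $\sqrt n$-consistent and asymptotically normal for $\mathbb E\Psi(\eta(X))$.

### 5.2 Inference for the Sharp Bound (Marginal Case)

Now let $X=\emptyset$, take $n$ i.i.d. observations, and fix $\alpha\in(0,1/2)$. For an interval $I$, let $H_n(I)$ be the fraction of observations with $A=a$ and $Y\in I$.

**Definition 3 (Confidence limit).** Put

$$\varepsilon_n=2\sqrt{n^{-1}\log\{8(2n+1)^2/\alpha\}},\qquad \ell(I)=\big(\sqrt{H_n(I)}-\varepsilon_n\big)_+^2 .$$

Let $\hat M(y)=1-\ell((-\infty,y])$ and $\hat G(y)=y-\int_{-\infty}^y(1-\hat M)$. Define $\hat\theta_{\rm up}$ as the supremum of all $t$ such that

$$
\ell(I)\le\int_I\frac{\kappa\hat M(y)^2}{(t-\hat G(y))_+}\,dy\quad\text{for every bounded interval }I. \tag{8}
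$$

Only intervals with observed endpoints need checking. The right side is nonincreasing in $t$, so bisection computes the limit.

The difficulty of inference depends on how flat $u_h$ is near its infimum. Put

$$
E_\Delta=\{b:u_h(b)<\theta_{\rm up}+\Delta\},\qquad\omega(\varepsilon)=\sup\{\Delta>0:\Delta^2H(E_\Delta)\le\varepsilon^2\}.
$$

By (6), $H(E_\Delta)>0$ for every $\Delta>0$, so $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Since $E_\Delta$ increases with $\Delta$, we also have $\omega(\lambda\varepsilon)\le\lambda\omega(\varepsilon)$ for $\lambda\ge1$.

**Theorem 5 (Error Analysis).** Fix an observed law compatible with $\mathcal T_\gamma$.

1. **Coverage and consistency.** There are constants $\delta_n\in[0,\infty]$ with $\delta_n\to0$ such that, for every $n$,
$$\Pr(\theta_{\rm up}\le\hat\theta_{\rm up}\le\theta_{\rm up}+\delta_n)\ge1-\alpha .$$
2. **Rate.** Suppose $\mathbb E_P|Y|^3<\infty$. Suppose also that, for some $k$ and all small $\Delta$, $E_\Delta$ is a union of at most $k$ bounded intervals. Then one can take $\delta_n=O(\omega(\varepsilon_n))$.
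3. **Lower bound.** Suppose $h$ is bounded. Let $U_n$ be any statistic with $\Pr(\theta\le U_n)\ge1-\alpha$ in every SCM with $Q\in\mathcal T_\gamma$. At the fixed observed law,
$$\Pr\{U_n\ge\theta_{\rm up}+c\,\omega(n^{-1/2})\}\ge1-2\alpha,$$
where $c>0$ depends only on $\alpha$, $e$ and $\|h\|_\infty$.

The two rates differ by at most a factor of order $\sqrt{\log n}$. One-sided inference without smoothness goes back to Donoho (1988). We follow Cai et al. (2013) in using a benchmark specific to each law.

**Corollary T5.1.** For Gaussian $P$ and $\gamma=0$, the lower bound has order $n^{-2/5}$, and one can take $\delta_n=O((\log n/n)^{2/5})$.

So honest $\sqrt n$ inference for the sharp bound is impossible even at Gaussian data.

## 6 Numerical Illustration

The table evaluates (5) and (7). Each entry is the largest possible bias, in observed standard deviations.

| Propensity score $e$ | 0.5 | 0.8 | 0.9 | 0.95 |
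|---|:-:|:-:|:-:|:-:|
| Divergence bounds, unbounded $P$ | ∞ | ∞ | ∞ | ∞ |
| $\gamma=1/3$, worst $P$ | 5.29 | 1.43 | 0.70 | 0.37 |
| $\gamma=0$, worst $P$ | 3.51 | 0.92 | 0.44 | 0.22 |
| $\gamma=0$, Gaussian $P$ | 2.52 | 0.64 | 0.29 | 0.14 |

The intervals are wide at moderate propensities, and by sharpness only further assumptions can narrow them. Unlike Manski's bounds, they can still determine the sign of an effect. Take $e=1/2$ and Gaussian observed laws with common $\sigma$. If the observed means differ by more than $5.05\sigma$, no confounding of log-concave potential outcomes can explain the difference away.

## 7 Conclusion

A scale-free tail condition turns the propensity score into a finite bound on confounding bias. We determined the optimal constant, the condition that such a bound requires, and the sharp bound for each observed law.

The tail condition is a substantive assumption that observational data cannot confirm, and heavy-tailed applications require a choice of $\gamma$. Two problems remain open. One is to close the logarithmic gap in Thm. 5. The other is the exact identified set when both tails satisfy (3) and $P\notin\mathcal L_\gamma$. There our interval is valid, and each endpoint is sharp under its own one-sided condition.

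## References

- Barlow, R. E. and Marshall, A. W. (1964). Bounds on densities and hazard rates. Boeing Scientific Research Laboratories, report D1-82-0338.
- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.
- Bücker, M. (2026). Sharp bounds for a mean under bounded response-probability ratios. arXiv:2612.08073.
- Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics* 41.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.
- Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics* 16.
- Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA* 118.
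- Dümbgen, L., Kolesnyk, P. and Wilke, R. A. (2017). Bi-log-concave distribution functions. *Journal of Statistical Planning and Inference* 184.
- Hall, W. J. and Wellner, J. A. (1981). Mean residual life. In *Statistics and Related Topics*. North-Holland.
- Heckman, J. J. and Honoré, B. E. (1990). The empirical content of the Roy model. *Econometrica* 58.
- Honoré, B. E. and Hu, L. (2020). Selection without exclusion. *Econometrica* 88.
- Jin, Y., Ren, Z. and Zhou, Z. (2022). Sensitivity analysis under the $f$-sensitivity models. arXiv:2203.04373.
- Jung, Y. and Kang, B. (2026). Information-theoretic causal bounds under unmeasured confounding. arXiv:2601.17160.
- Klefsjö, B. (1982). On aging properties and total time on test transforms. *Scandinavian Journal of Statistics* 9.
- Korczak, E. (2001). Upper bounds on the integrated tail of the reliability function, with applications. *Control and Cybernetics* 30.
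- Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
- Ma, T., Verchand, K. A., Gao, C. and Samworth, R. J. (2026). Adaptive confidence intervals with missing data. arXiv:2609.28336.
- Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.
- Miratrix, L. W., Wager, S. and Zubizarreta, J. R. (2018). Shape-constrained partial identification of a population mean under unknown probabilities of sample selection. *Biometrika* 105.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.
- Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *JASA* 101.

# Supplement: Proofs

### Proof of Prop. 1

Let $Y(a)$ be the potential outcome. Conditioning on $A$ gives $Q=eP+(1-e)R$, where $R$ is the law of $Y(a)$ given $A\ne a,X=x$. So $Q\ge H$.

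Conversely, take compatible laws for both treatments, measurable in $x$. Draw $(X,A,Y)$ from the observed distribution and set $Y(A)=Y$. For $a\neq A$, draw $Y(a)$ from the corresponding law $(Q-H)/(1-e)$. Let $U=(X,A,Y(0),Y(1))$, and let the structural equations read off the appropriate coordinates. This SCM has the required laws.

Finally, $H+(1-e)P(\cdot\mid Y>t)$ is compatible and has the same null sets as $P$. Its mean is at least $e\mu+(1-e)t$. It arises from an SCM, so it lies in every divergence ball that is valid for such SCMs. Let $t\to\infty$. ∎

### Proof of Lemma 1

The density $w$ has mean $\kappa$, and $\Lambda(w)$ is affine on $[0,\infty)$. For $v,\rho>0$, define $\tau(y)=v\,w(v(y-b)/\rho)$ on $[b,\infty)$. Then $\Lambda(\tau)$ is affine, and

$$\tau(b)=v,\qquad \int\tau=\rho,\qquad \int(y-b)\tau=\kappa\rho^2/v,\qquad (\log\tau)'(b)=-(1+\gamma)v/\rho .$$

**Lemma 3 (Crossing).** If $q$ is $\Lambda$-concave, $q(b)\ge v$ and $\int_b^\infty q\le\rho$, then $\int_y^\infty q\le\int_y^\infty\tau$ for all $y\ge b$.

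*Proof.* The function $\Lambda(q)-\Lambda(\tau)$ is concave and nonnegative at $b$. So $\{y\ge b:q\ge\tau\}$ is an interval starting at $b$. Hence $y\mapsto\int_y^\infty(\tau-q)$ is first nondecreasing and then nonincreasing. It is nonnegative at $b$ and tends to $0$ at infinity, so it is nonnegative throughout. ∎

Take $v=q(b)$ and $\rho=S(b)$ when both are positive, and integrate over $y$. This gives $\pi(b)\le\kappa S(b)^2/q(b)<\infty$. At other points (3) is trivial. Reflection preserves $\mathcal L_\gamma$, which handles the other tail and shows that the mean is finite. ∎

### Proof of Lemma 2

Since $q\ge h$, we have $S\le M$. Therefore

$$\theta=\pi(y)+y-\int_{-\infty}^y(1-S)\le\pi(y)+G(y).$$

Hence $h(\theta-G)\le q\pi\le\kappa S^2\le\kappa M^2$ a.e. The function $N$ is locally absolutely continuous, and

$$N'=M^{\gamma-2}\{(1-\gamma)h(\theta-G)-M^2\}\le0.\qquad∎$$

### Proof of Thm. 1 and its corollaries

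Since $\gamma\ne1$, Cauchy–Schwarz gives the strict inequality $I_{1+\gamma}^2<I_{2\gamma}I_2=I_{2\gamma}\,e/(1-e)$. So $C_\gamma(e)$ is finite. Translate $Y$ so that $\mu=0$. We may assume $\sigma<\infty$ and $\theta>0$.

**Two identities.** Put

$$\xi(y)=\frac{\theta-\int_{-\infty}^yv\,h(v)\,dv}{M(y)},\qquad r(y)=\xi(y)-y=M(y)^{-\gamma}N(y).$$

The function $\xi$ is bounded, with limits $\theta$ at $-\infty$ and $\theta/(1-e)$ at $+\infty$. Differentiation gives

$$\xi'=\frac{rh}{M},\qquad\Big(M\xi^2+\int_{-\infty}^yv^2h(v)\,dv\Big)'=r^2h .$$

Integrating over the line,

$$
\int\frac{rh}{M}=\frac{e\theta}{1-e},\qquad\int r^2h=e\sigma^2+\frac{e\theta^2}{1-e}. \tag{9}
$$

**The inequality.** Let $d\nu=M^{-2\gamma}h\,dy$. Substituting $v=M(y)$ gives $\nu(\mathbb R)=I_{2\gamma}$ and $\int M^{\gamma-1}d\nu=I_{1+\gamma}$. The two integrals in (9) equal $\int NM^{\gamma-1}d\nu$ and $\int N^2d\nu$.

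By Lemma 2, $N$ is nonincreasing, while $M^{\gamma-1}$ is nondecreasing. Their covariance under $\nu/I_{2\gamma}$ is therefore nonpositive. Together with Cauchy–Schwarz, this gives

$$
\frac{e\theta}{1-e}\le\frac{I_{1+\gamma}}{I_{2\gamma}}\int N\,d\nu\le\frac{I_{1+\gamma}}{\sqrt{I_{2\gamma}}}\Big(e\sigma^2+\frac{e\theta^2}{1-e}\Big)^{1/2}. \tag{10}
$$

Squaring and rearranging yields

$$\theta^2\{eI_{2\gamma}-(1-e)I_{1+\gamma}^2\}\le(1-e)^2I_{1+\gamma}^2\sigma^2,$$

which is (5).

**Equality and limits.** Take $q=w$ and $h=w\mathbf 1_{[0,t]}$, where $\int_0^tw=e$. On $[0,t]$ we have $M=S$, $\theta-G=\pi$ and $w\pi=\kappa S^2$. So $N$ is a positive constant there, and after centering, both steps in (10) are equalities. Increasing affine maps give any $\mu$ and $\sigma$.

In this example $C_\gamma(e)=(\kappa-\mu)/\sigma$. As $e\to0$, we have $\mu\to0$ and $\sigma\sim e/\sqrt{12}$. As $e\to1$, we have $\mu\to\kappa$, and $\sigma$ stays away from zero. This gives both limits.

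**Corollaries.** Cor. T1.1 follows from Lemma 1 and evaluation of $I_s$. For Cor. T1.2, linear projections preserve compatibility and log-concavity (Prékopa, 1973). So $|v^\top(\theta-\mu)|\le C_0(e)\sqrt{v^\top\Sigma v}$ for all $v$. Take $v=\Sigma^{-1}(\theta-\mu)$. ∎

### Proof of Thm. 2

Condition (3) is preserved by conditioning on $\{Y>y\}$. So Thm. 1 gives (a)⇒(b)⇒(c).

Let $y$ be a Lebesgue point of $q$ with $q(y)>0$. Choose $\delta$ with $Q((y,y+\delta])=eS(y)$, and let $P=Q(\cdot\mid y<Y\le y+\delta)$. Then $eP\le Q^y$. As $e\to0$, the Lebesgue property gives

$$\delta\sim eS(y)/q(y),\qquad \mathrm{sd}_P(Y)\sim\delta/\sqrt{12},\qquad\mathbb E_{Q^y}Y-\mathbb E_PY\to\pi(y)/S(y).$$

Thus

$$\liminf_{e\to0} e\,c_Q(e)\ge\sqrt{12}\,q(y)\pi(y)/S(y)^2>0.$$

Almost every $y$ with $q(y)>0$ is a Lebesgue point, so (c) implies (3). ∎

### Proof of Thm. 3

Write $u_*=\operatorname{ess\,inf}u_h$. It is less than $+\infty$ because $h>0$ on a set of positive measure.

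**Validity.** For $b<c$, the inequality $N(c)\le N(b)$ rearranges to $\theta\le V(b,c)$. At a Lebesgue point $b$ of $h$ with $h(b)>0$, we have $V(b,c)\to u_h(b)$ as $c\downarrow b$. So $\theta_{\rm up}\le\inf V\le u_*$.

**What must be constructed.** Let $Q_0\in\mathcal T_\gamma$ be compatible. Write $q_0,S_0,\pi_0,\theta_0$ for its quantities, and $z_0\le\infty$ for the right end of its support. If $\theta_0=u_*$, we are done.

Otherwise fix $\theta\in(\theta_0,u_*]$ and put $D=\theta-G$. Since $D'=-M\le-(1-e)$, the function $D$ has a unique zero $z$. Different values of $\theta$ give different $z$. After discarding at most one value of $\theta$, we may assume $z\ne z_0$. It suffices to realize each remaining $\theta$.

We construct a nonnegative $C^1$ function $\pi$, with locally absolutely continuous derivative, such that

$$
\pi=D\text{ near }-\infty,\qquad\pi(\infty)=0,\qquad\pi''\ge h,\qquad\pi\pi''\le\kappa(\pi')^2\quad\text{a.e.} \tag{11}
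$$

Then $\pi'$ increases from $-1$ to $0$, so $q=\pi''$ is a probability density with integrated tail $\pi$. Its mean is $D+G=\theta$. It is compatible and satisfies (3).

Both inequalities in (11) hold for $\pi_0$. They also hold for $D$ on $(-\infty,z)$, because $D''=h$ and $\theta\le u_*$. We join these two functions.

**A change of scale.** Let $T(v)=\int_v^1s^{-\kappa}ds$. This function is strictly decreasing, with $T(0)=\infty$. Where $\pi>0$,

$$(T\circ\pi)'=-\pi'\pi^{-\kappa},\qquad (T\circ\pi)''=\pi^{-\kappa-1}\{\kappa(\pi')^2-\pi\pi''\}.$$

Hence $f=T\circ D$ on $(-\infty,z)$ and $f_0=T\circ\pi_0$ on $\mathbb R$ are convex. Both are strictly increasing and $C^1$ where finite.

For $b<z$, let $L_b$ be the tangent line of $f$ at $b$, and put $\pi_b=T^{-1}\circ L_b$ on $[b,\infty)$. This function matches $D$ to first order at $b$ and tends to $0$ at infinity. It satisfies

$$
\pi_b''=\kappa(\pi_b')^2/\pi_b=\kappa f'(b)^2\,\pi_b^{2\kappa-1}. \tag{12}
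$$

**Case $z>z_0$.** Choose $b\in(z_0,z)$. Use $D$ up to $b$ and $\pi_b$ afterwards. Since $h=0$ a.e. beyond $b$, (11) holds.

**Case $z<z_0$.** The function $D-\pi_0$ has derivative $S_0-M\le0$. It tends to $\theta-\theta_0>0$ at $-\infty$ and is negative at $z$. So it vanishes at some $t<z$. For every $b\le t$ we then have $L_b\le f\le f_0$ on $(-\infty,t]$.

As $b\to-\infty$, the slope $f'(b)=M(b)/D(b)^\kappa$ tends to $0$, whereas $f_0'(t)>0$. So $L_b\le f_0$ on all of $\mathbb R$ when $b$ is sufficiently negative. By continuity there is a largest $b\le t$ with this property. Fix it, and define $c$ as follows.

- If $f_0$ is finite with $f_0'\le f'(b)$ everywhere, put $c=\infty$.
- Otherwise $f_0-L_b$ grows at least linearly at $+\infty$, and it vanishes at some $c\ge t$. Indeed, if $b=t$, take $c=t$. If $b<t$ and there were no such zero, then $f_0-L_b\ge\delta(1+|y|)$ on $[t,\infty)$ for some $\delta>0$. Then $b$ could be increased, a contradiction. Since $c$ minimizes $f_0-L_b$, we have $f_0'(c)=f'(b)$.

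In both cases $\pi_b\ge\pi_0$ and $0\le f_0'\le f'(b)$ on $(b,c)$. Let $\pi$ equal $D$ on $(-\infty,b]$, $\pi_b$ on $(b,c)$, and $\pi_0$ on $[c,\infty)$. This function is $C^1$. On $(b,c)$, (12) gives

$$\pi''\ge\kappa(f_0')^2\pi_0^{2\kappa-1}=\kappa S_0^2/\pi_0\ge q_0\ge h\quad\text{a.e.}$$

So (11) holds, and $\theta_{\rm up}=u_*$. ∎

### Proof of Thm. 4

**Existence.** An upper semicontinuous function that dominates $h$ a.e. dominates it at every Lebesgue point. The pointwise infimum of all $\Lambda$-concave majorants is therefore itself a $\Lambda$-concave majorant. This is $g$.

Every compatible $\Lambda$-concave density dominates $g$. So $\int g\le1$ is necessary, and equality forces the density to be $g$. Conversely, if $\int g\le1$, then $g/\int g$ is a compatible $\Lambda$-concave density.

**Extremal laws.** Let $\int g<1$. The function $g$ is unimodal, vanishes at infinity, and is continuous relative to the closure of its support. Also $M_g\ge1-\int g>0$. So $g/M_g^{1+\gamma}$ has a maximizer $b$, with $g(b)>0$.

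The one-sided first-order conditions at $b$ are

$$(\log g)'_+(b)\le-(1+\gamma)g(b)/M_g(b)\le(\log g)'_-(b).$$

A condition is dropped if $g$ vanishes on that side of $b$. The middle term is $(\log\tau)'(b)$ for the tail $\tau$ with $v=g(b)$ and $\rho=M_g(b)$. So the line $\Lambda(\tau)$ supports $\Lambda(g)$ at $b$. Hence $q^+$ is $\Lambda$-concave and dominates $g$. Its mass is one.

Let $q$ be any compatible $\Lambda$-concave density, so that $q\ge g$. For $y\le b$,

$$\int_y^\infty q\le M_g(y)=\int_y^\infty q^+.$$

For $y>b$, Lemma 3 gives $\int_y^\infty q\le\int_y^\infty q^+$. With reflection, this proves part 1.

The mean of $q^+$ is $u_g(b)$. Lemma 2, with $g$ in place of $h$, shows that it is at most $u_g$ a.e. Continuity of $u_g$ at $b$ from within the support proves part 3.

**Intermediate values.** For $s\in[0,\infty]$, put

$$g_s(y)=\min\Big\{q^+(y),\ \sup_{0\le t\le s}g(y-t)\Big\}.$$

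The supremum inserts a flat piece of length $s$ at a mode of $g$, so it is $\Lambda$-concave. Thus $g_s$ is $\Lambda$-concave and $g=g_0\le g_s\le g_\infty=q^+$. Each $g_s/\int g_s$ is therefore compatible.

By dominated convergence, the expectation of $\varphi$ under $g_s/\int g_s$ is continuous in $s$. This path joins $g/\int g$ to $q^+$, and the reflected path joins it to $q^-$. The intermediate value theorem proves part 2. ∎

### Proof of Cor. T4.1

If $P\in\mathcal L_\gamma$, then $g=h$ a.e. The first claim follows from Lemma 1 and Thms. 3 and 4.

For $h=e\phi$ and $\gamma=0$,

$$
u_h'(b)=\frac{M(b)}{h(b)}\{bM(b)-h(b)\},\qquad\{bM(b)-h(b)\}'=M(b)\ge1-e. \tag{13}
$$

So $u_h$ has a unique minimizer, given by $bM=h$. There $G=bM-h=0$ and $u_h=M/b$. Symmetry and rescaling give (7). ∎

### Proof of Prop. 2

Condition on the training data. Taylor's theorem gives

$$\mathbb E[\hat\Gamma\mid X]-\Psi(\eta)=\Psi(\hat\eta)+\nabla\Psi(\hat\eta)^\top(\eta-\hat\eta)-\Psi(\eta)=O(\|\hat\eta-\eta\|^2).$$

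Let $\Gamma$ be $\hat\Gamma$ with $\eta$ in place of $\hat\eta$. Then $|\hat\Gamma-\Gamma|\le K(1+\|Z\|)\|\hat\eta-\eta\|$ for a constant $K$. So $\hat\Gamma-\Gamma$ has conditional mean $o_p(n^{-1/2})$ and conditional variance $o_p(1)$. By Chebyshev's inequality, its average over each fold is $o_p(n^{-1/2})$. The central limit theorem for $\Gamma$ completes the proof. ∎

### Proof of Thm. 5

We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Thm. 5.1). Suppose a class of sets has shatter coefficient at most $s$ on $2n$ points. Then each of

$$\sup_B\frac{\Pr(B)-\Pr_n(B)}{\sqrt{\Pr(B)}}\quad\text{and}\quad\sup_B\frac{\Pr_n(B)-\Pr(B)}{\sqrt{\Pr_n(B)}}$$

is at most $2\sqrt{\log(4s/\delta)/n}$ with probability at least $1-\delta$.

For the sets $\{A=a,Y\in I\}$, take $s=(2n+1)^2$ and $\delta=\alpha/2$. With probability at least $1-\alpha$, we have $|\sqrt{H_n(I)}-\sqrt{H(I)}|\le\varepsilon_n$ for all intervals $I$. On this event,

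$$
H(I)-4\varepsilon_n\sqrt{H(I)}\le\ell(I)\le H(I). \tag{14}
$$

Parts 1 and 2 are deterministic consequences of (14).

**Coverage.** By (14), $\hat M\ge M$ and $\hat G\ge G$. By (6),

$$h\le\frac{\kappa M^2}{(\theta_{\rm up}-G)_+}\le\frac{\kappa\hat M^2}{(\theta_{\rm up}-\hat G)_+}\quad\text{a.e.}$$

So $t=\theta_{\rm up}$ satisfies (8).

**Consistency.** By (14),

$$
\hat M-M\le4\varepsilon_n,\qquad\hat G(y)-G(y)\le\int_{-\infty}^y\min\{1-M,\ 4\varepsilon_n\sqrt{1-M}\}. \tag{15}
$$

Both bounds tend to zero locally uniformly, the second by dominated convergence.

Fix $t>\theta_{\rm up}$. By (6), $u_h(b)<t$ at some Lebesgue point $b$ of $h$. On a small interval $I$ around $b$, the function $t-G$ is bounded below by a positive constant, and $H(I)>\int_I\kappa M^2/(t-G)$. By (14) and (15), this interval violates (8) for all $n$ beyond a deterministic threshold. This proves part 1.

**Rate.** Let $\Delta=2\omega(\varepsilon_n)$, so that $\varepsilon_n^2<\Delta^2H(E_\Delta)$. For large $n$, let $I$ be the interval of $E_\Delta$ with the largest $H$-mass. Then $\varepsilon_n\le\Delta\sqrt{kH(I)}\le\Delta\sqrt k$.

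The moment condition makes $\sqrt{1-M}$ integrable at $-\infty$, and $I$ stays in a fixed bounded set. Put $d=\theta_{\rm up}+\Delta-G$. By (14), (15) and the definition of $E_\Delta$, there is a constant $K$ such that $\ell(I)\ge(1-K\Delta)H(I)$ and, on $I$,

$$\hat M\le(1+K\Delta)M,\qquad\hat G\le G+K\Delta,\qquad\kappa M^2/h<d\le K.$$

Take $t=\theta_{\rm up}+(1+K+4K^2)\Delta$. Then $t-\hat G\ge(1+4K\Delta)d$ on $I$. For small $\Delta$, the right side of (8) is therefore at most

$$\frac{(1+K\Delta)^2}{1+4K\Delta}H(I)<(1-K\Delta)H(I)\le\ell(I).$$

So $\hat\theta_{\rm up}\le t$, which proves part 2.

**Lower bound.** Let $\Delta=c_0\,\omega(n^{-1/2})$ with $0<c_0<1$. Then $\Delta^2H(E_\Delta)\le c_0^2/n$. Define

$$h_1=\frac{\kappa M^2}{\theta_{\rm up}+\Delta-G}\ \text{ on }E_\Delta,\qquad h_1=h\ \text{ elsewhere}.$$

Since $h_1\le h$, any law compatible with $h$ is compatible with $h_1$. The functions (2) for $h_1$ dominate $M$ and $G$. Hence

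$$u_{h_1}\ge G+\kappa M^2/h_1\ge\theta_{\rm up}+\Delta .$$

Form a second observed law with subdensity $h_1$ on $\{A=a\}$ and the original conditional law of $Y$ on $\{A\ne a\}$. By Thm. 3 and Prop. 1, it arises from an SCM with $Q\in\mathcal T_\gamma$ and $\theta\ge\theta_{\rm up}+\Delta/2$. Under this law, $U_n\ge\theta_{\rm up}+\Delta/2$ with probability at least $1-\alpha$.

Almost everywhere on $E_\Delta$,

$$0\le1-\frac{h_1}{h}=\frac{\theta_{\rm up}+\Delta-u_h}{\theta_{\rm up}+\Delta-G}\le\frac{\Delta}{u_h-G}\le\frac{\Delta\|h\|_\infty}{(1-e)^2}.$$

So the $\chi^2$-divergence of the second law from the first is

$$\int_{E_\Delta}\frac{(h-h_1)^2}{h}+\frac{\{\int(h-h_1)\}^2}{1-e}\le K'\Delta^2H(E_\Delta)\le\frac{K'c_0^2}{n},$$

where $K'$ depends only on $e$ and $\|h\|_\infty$. The total variation distance between the two $n$-sample laws is then at most $\tfrac12\{\exp(K'c_0^2)-1\}^{1/2}$. Choose $c_0$ to make this at most $\alpha$. Part 3 follows with $c=c_0/2$. ∎

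### Proof of Cor. T5.1

By (13), $u_h$ decreases and then increases, and its second derivative is positive at the minimizer. For small $\Delta$, the set $E_\Delta$ is therefore a bounded interval with $H(E_\Delta)\asymp\Delta^{1/2}$. Hence $\omega(\varepsilon)\asymp\varepsilon^{4/5}$, and Thm. 5 gives both rates. ∎
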